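# Secure Planning with One Changing Three-Valued Fluent: NEXPTIME- and EXPSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter, Faber, Leone, Pfeifer and Polleres proved that secure (conformant) planning in the propositional language $\mathcal K$ is NEXPTIME-complete when the plan length is given in binary. We show that this remains true if only one fluent ever changes, taking the values true, false and unknown. The other fluents, unbounded in number, are static and unconstrained. Every action is deterministic, is always executable, and depends on at most seven static fluents. Without a length bound the same class is EXPSPACE-complete, and with $m$ actions its shortest plans have worst-case length $2^{2^{\Theta(m)}}$. For sequential plans, three values are the threshold: if at most two states are reachable from each initial state, both problems are PSPACE-complete, even with nondeterministic effects. If such a domain is also plain, has an initial state and never blocks an action, they are $\Sigma_2^P$-complete and co-NP-complete, respectively.

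**Keywords:** computational complexity, conformant planning, finite automata, knowledge states, secure planning

## 1 Introduction

An agent that cannot observe its environment needs a plan that works in every situation it considers possible. The cost of finding such a *secure* plan depends on how long the plan may be.

- For polynomial length, the problem lies in the Polynomial Hierarchy [1, 18].
- For a length given in binary, Eiter et al. proved NEXPTIME-completeness, even for the *plain* domains of their language $\mathcal K$ [8, Theorem 5.6].
- Without a length bound, the problem is EXPSPACE-complete [10, 14].

The reductions behind the last two results have exponentially many executions, and each execution also maintains counters with exponentially many values. One may therefore hope for lower complexity when most fluents describe fixed hidden properties and only a few can change.

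We show that a single changing fluent of $\mathcal K$ already gives the full complexity. We also determine what happens just below this point.

### 1.1 A Brief Overview of the Construction

**Automata.** Once the static fluents are fixed, our domains are automata with three states. A secure plan is a word accepted by all of them. There are exponentially many automata but only polynomially many actions, so an action cannot name a cell of an exponentially long tape.

**Storage.** We identify the three states with $\mathbb Z_3$. An automaton stores one Fourier coefficient of the tape. Changing one address bit multiplies its state by $\pm1$, and adding 1 to the addressed cell adds 1 to its state.

**Error detection.** The plan guesses the tape contents, subtracts them, and tests for zero. No fourth state is available to record a failed test. Instead, a failure merges two runs that are required to end in different states.

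### 1.2 Contributions

**(1)** We prove NEXPTIME-completeness at binary plan length, and EXPSPACE-completeness at unbounded length, for a subclass of the plain domains with one changing fluent (Theorem 4.3). We also obtain unconditional bounds on plan length, space and nondeterministic time that are tight up to the constant multiplying the number of actions (Corollary 4.4).

**(2)** We prove that sequential secure planning is PSPACE-complete if at most two states are reachable from each initial state (Theorem 4.6). The upper bound allows arbitrary rules of $\mathcal K$. For the non-blocking domains defined below, we obtain $\Sigma_2^P$- and co-NP-completeness (Theorem 4.7).

**(3)** For non-blocking domains with at most three states reachable from each initial state, we show that doubly exponential shortest plans require actions that generate all 27 maps on three states (Theorem 4.8).

### 1.3 Structure of the Paper

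Section 2 recalls $\mathcal K$ and defines the restrictions. Section 3 states the problems and summarizes the results, and Section 4 proves them. Sections 5 and 6 discuss earlier work and remaining questions.

## 2 Language $\mathcal K$

### 2.1 Syntax and Semantics

We use the propositional fragment of [8]. A *state* is a consistent set of fluent literals. Thus a fluent `f` is true, false (`-f`), or unknown. A domain has executability conditions `executable a if B` and causation rules

`caused L if B after A.`

Bodies may use default negation `not`.

A transition from $s$ to $s'$ under a set of actions is *legal* if two conditions hold. First, each of the actions has a satisfied executability condition. Second, $s'$ is a consistent answer set of the rules $L\leftarrow B$ whose `after` part holds for $s$ and these actions. The head `false` marks a constraint.

The *legal initial states* are the consistent answer sets of the rules without an `after` part, including those of a separate `initially` section that applies only at the start. The statement `total p` offers the choice between `p` and `-p`. Legality of a given initial state or transition is decidable in polynomial time [8, Lemma 5.1].

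A *goal* is a conjunction of fluent literals, possibly under `not`. A sequence of action sets is a *secure plan* if a legal initial state exists, every partial execution can be continued, and every full execution ends in a goal state. **All plans in this paper are sequential:** each step contains at most one action.

A domain is *plain* [8, Definition 4.2] if:

- it has no background knowledge;
- its executability conditions test only fluents;
- outside `initially`, no causation rule has `not` in its `if` part;
- it contains the rules that force exactly one action per step.

In a plain domain, a state has at most one successor under each action, and this successor is computable in polynomial time.

### 2.2 Restricted Planning Domains

**Definition 2.1** The *scenario* of a legal initial state $s$ is the transition system on the states sequentially reachable from $s$, including $s$. The *reach* of a domain is the largest number of states in a scenario. A domain is *non-blocking* if it is plain, has a legal initial state, and every action has a successor at every state of every scenario.

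In a non-blocking domain each scenario is a deterministic automaton with a total transition function. The secure plans are the words accepted by all scenarios.

**Definition 2.2** A planning problem is *elementary* if its fluents are `f` and some *parameters*, its goal is `f`, and its domain consists of the following.

1. For each parameter `p`, the initial statement `total p` and the rules `caused p after p` and `caused -p after -p`.
2. The statement `executable a` for each action `a`, and the rules forcing exactly one action per step.
3. Rules with head `f` or `-f` and no `if` part, whose `after` part consists of one action and conditions on fluents. The rules for any one action mention at most seven parameters altogether, and never cause `f` and `-f` together.

Elementary domains are non-blocking and have reach at most three. Their initial states are all assignments to the parameters, with `f` unknown.

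## 3 Complexity under Bounded Reach

### 3.1 Main Problems Studied

**Secure Planning.** Given a domain, a goal and an integer $\ell$ in binary, decide whether there is a secure plan of length exactly $\ell$.

**Unbounded Secure Planning.** Given a domain and a goal, decide whether there is a secure plan of any length.

Bounds on reach and the non-blocking property are treated as promises about the input. We write $m\ge1$ for the number of actions and $|\mathcal P|$ for the input size. For standard facts of complexity theory, see [13].

### 3.2 Overview of Results

| class | Secure Planning | Unbounded Secure Planning | worst-case shortest plan |
|---|---|---|---|
| non-blocking, reach $\le2$ | $\Sigma_2^P$-complete | co-NP-complete | at most $2m^2$ |
| reach $\le2$ | PSPACE-complete | PSPACE-complete | at most $2^{O(m^4)}$ |
| elementary (reach $\le3$) | NEXPTIME-complete | EXPSPACE-complete | $2^{2^{\Theta(m)}}$ |

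Table 1: Results for sequential plans in propositional domains.

**The threshold.** The completeness results in the last row extend to every class containing the elementary problems, since the upper bounds hold in general. Reach three cannot be lowered to two in the unbounded case, because PSPACE $\ne$ EXPSPACE. At binary length it cannot be lowered unless PSPACE $=$ NEXPTIME.

**Effect of two-valued variables.** In formalisms with Boolean variables and conditional effects, two variables can hold the three values of `f`. Both hardness results then hold with two changing variables and no preconditions. With one changing variable, the upper bound of Theorem 4.6 applies. Its proof only needs initial states, transitions and goal states to be recognizable in polynomial space.

**Effect of security.** Deciding whether *some* scenario of an elementary problem reaches the goal in $\ell$ steps takes polynomial time. A path on three states can be relabelled to use at most nine actions, and these mention at most 63 parameters. One tries all such choices and uses repeated squaring. The hardness therefore comes entirely from requiring one plan for all scenarios.

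## 4 Derivation of Results

### 4.1 One Changing Fluent

We pass through a machine that can inspect its storage only by testing a whole component for zero.

A *test machine* of dimension $n\ge1$ has two registers $Y_0,Y_1\in\mathbb Z_2^n$, a pointer $y\in\mathbb Z_2^n$, and two tables $T_0,T_1:\mathbb Z_2^n\to\mathbb Z_3$. All are initially zero. Its program is a finite directed multigraph with a start node and a different end node. No edge leaves the end node.

Each edge carries at most one of the following commands, where $b\in\{0,1\}$ and $e_j$ is the $j$-th unit vector.

| command | meaning |
|---|---|
| $\mathrm{flip}(b,j)$ | add $e_j$ to $Y_b$ |
| $\mathrm{move}(j)$ | add $e_j$ to $y$ |
| $\mathrm{add}(b)$ | add 1 to $T_b(y)$ |
| $\mathrm{test}(Y_b)$ | fail unless $Y_b=0$ |
| $\mathrm{test}(T_b)$ | fail unless every entry of $T_b$ is 0 |

An *accepting run* is a walk from start to end on which no test fails and after which all storage is zero.

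**Lemma 4.1** *From a test machine one can construct in polynomial time an elementary problem whose actions are the edges and one further action* `wait`*. A word is a secure plan iff deleting its occurrences of* `wait` *leaves an accepting run.*

**Proof.** Write $\mathbb Z_3=\{0,1,-1\}$. Number the nodes from 1, and let $d$ be the maximum of $n$ and their number. We use $d$ parameters to represent a vector $x\in\{1,-1\}^d$. The *colour* $c(\mu)$ of a node $\mu$ is $1$ for the start node, $-1$ for the end node, and $x_\mu$ otherwise.

Four further parameters select, through a fixed surjection, one of eleven *types*:
$$C,\qquad Y_b,\qquad (T_b,\varepsilon,\delta)\qquad\quad (b\in\{0,1\},\ \varepsilon,\delta\in\{1,-1\}).$$
Each type and each $x$ give an automaton on $\mathbb Z_3$ with start state $\iota$ and sole accepting state $-\iota$.

| type | $\iota$ | effect of an edge from $\mu$ to $\nu$ |
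|---|---|---|
| $C$ | $1$ | $c(\mu)\mapsto c(\nu)$, and the other two states go to $0$ |
| $Y_b$ | $1$ | $\mathrm{flip}(b,j)$: $z\mapsto x_jz$. $\ \mathrm{test}(Y_b)$: $-1\mapsto0$, fixing $0$ and $1$ |
| $(T_b,\varepsilon,\delta)$ | $\varepsilon$ | $\mathrm{move}(j)$: $z\mapsto x_jz$. $\ \mathrm{add}(b)$: $z\mapsto z+1$. $\ \mathrm{test}(T_b)$: $0\mapsto\delta$, fixing $\pm1$ |

In the last two rows, edges not listed act as the identity. In these two rows, the effect of any edge entering the end node is then followed by $z\mapsto-z$. The action `wait` is the identity in every type, and we ignore it in the analysis.

*Encoding in $\mathcal K$.* Represent $\iota$ by "`f` unknown", $-\iota$ by `f`, and $0$ by `-f`. An action depends on the four type parameters and on at most three coordinates $x_\mu,x_\nu,x_j$. Take any assignment $P$ to these parameters, written as a list of literals, and any $z$ whose image $z'$ is not $\iota$. Include the rule

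`caused` $L(z')$ `after` $a,\ P,\ L(z)$.

Here $L(-\iota)$ is `f`, $L(0)$ is `-f`, and $L(\iota)$ is `not f, not -f`. At most one such rule fires in a step. Together with items 1 and 2 of Definition 2.2, this gives an elementary problem whose scenarios are the reachable parts of our automata.

*Control.* Along a walk from the start node, an automaton of type $C$ holds the colour of the current node. So all these automata accept every walk from start to end.

Given any other word, take its longest prefix that is a walk from the start, and let this prefix end at $\nu$. If it is the whole word, then $\nu$ is not the end node, and an $x$ with $c(\nu)=1$ rejects. Otherwise the next edge leaves some $\mu\ne\nu$. An $x$ with $c(\mu)\ne c(\nu)$ then sends the automaton to $0$, where it stays.

It remains to consider walks from start to end. Only the last edge of such a walk enters the end node. We may therefore omit the final negation and require the other automata to return to $\iota$.

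*Storage.* Working in $\mathbb Z_3$, put
$$\chi_x(v)=\prod_{j=1}^n x_j^{v_j},\qquad \widehat T(x)=\sum_{v\in\mathbb Z_2^n}T(v)\chi_x(v).$$
The sum of $\chi_x(v+v')$ over $x_1,\dots,x_n\in\{1,-1\}$ is $2^n$ if $v=v'$, and $0$ otherwise. Since $2^n\ne0$ in $\mathbb Z_3$, we have $T=0$ iff $\widehat T(x)=0$ for all $x$. Also, $v=0$ iff $\chi_x(v)=1$ for all $x$.

As long as no test has failed, the state is
$$\chi_x(Y_b)\ \text{ in type }Y_b,\qquad \chi_x(y)\bigl(\varepsilon+\widehat T_b(x)\bigr)\ \text{ in type }(T_b,\varepsilon,\delta).\tag{1}$$
This holds initially. A flip or move multiplies the relevant character by $x_j$. The command $\mathrm{add}(b)$ increases $\widehat T_b(x)$ by $\chi_x(y)$, and hence the second expression by $\chi_x(y)^2=1$. A successful test finds the automata for the tested component in state $1$ or $\pm1$, respectively, and fixes that state. This proves (1).

*Failed tests.* Suppose the first failed test is on $Y_b$. Choose $x$ with $\chi_x(Y_b)=-1$. The automaton of type $Y_b$ goes to $0$, stays there, and rejects.

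Suppose it is on $T_b$. Choose $x$ with $h=\widehat T_b(x)\ne0$, and let $\delta=-\chi_x(y)h$. By (1), just before the test the automata of types $(T_b,-h,\delta)$ and $(T_b,h,\delta)$ are in states $0$ and $2\chi_x(y)h=\delta$. The test sends both to $\delta$. Their transition maps on $\mathbb Z_3$ are identical, so they agree from then on. They must finish in different states, so one of them rejects.

*Final contents.* Suppose no test fails. By (1), all automata accept iff, at the end,
$$\chi_x(Y_b)=1\quad\text{and}\quad\chi_x(y)\bigl(\varepsilon+\widehat T_b(x)\bigr)=\varepsilon\qquad\text{for all }x,b,\varepsilon.$$
Adding the second equation for the two values of $\varepsilon$ gives $\widehat T_b(x)=0$, and then $\chi_x(y)=1$. Thus the equations hold exactly when all storage is zero. □

Next we program the machine. Fix a nondeterministic finite automaton $\mathcal B$ over $\{0,1\}^2$. For binary words $v,v'$ of equal length, write $v\to v'$ if $\mathcal B$ accepts their sequence of letter pairs.

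**Lemma 4.2** *Let $n\ge1$, $N=2^n$, and let $u$ be a binary word with $|u|\le N$. In time polynomial in $n+|u|$ one can construct a test machine with at least $n$ and at most $O(n+|u|)$ edges that has an accepting run iff $u0^{N-|u|}\to^t0^N$ for some $t\ge0$. A chain of $t$ steps gives an accepting run of length $O(n+|u|+tnN)$. An accepting run of length $\ell$ gives a chain with $t\le\ell$.*

**Proof.** Read vectors as numbers in $\{0,\dots,N-1\}$, least significant bit first. In the routines below, a choice is a branching of the graph. Nodes remember the loop index and a constant amount of other information. Each copy of a routine has its own nodes.

*Increment.* Assume $Y_0=y$ and $Y_1=0$.

1. Set a carry $\kappa=1$. For $j=1,\dots,n$, choose a bit $g$. Execute $\mathrm{flip}(0,j)$ if $g=1$, execute $\mathrm{flip}(1,j)$ if $g\ne\kappa$, and execute $\mathrm{move}(j)$ if $\kappa=1$. Then replace $\kappa$ by $g\kappa$.
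2. Execute $\mathrm{test}(Y_0)$.
3. For $j=1,\dots,n$, choose either to do nothing or to execute both $\mathrm{flip}(0,j)$ and $\mathrm{flip}(1,j)$.
4. Execute $\mathrm{test}(Y_1)$.

Step 2 succeeds iff the chosen bits were those of the old pointer. In that case $Y_1$ and $y$ both equal its successor modulo $N$, and $\kappa=1$ signals overflow. Step 4 succeeds iff step 3 transferred $Y_1$ to $Y_0$, which restores the assumption. The routine has $O(n)$ edges, no cycles, and two exits according to $\kappa$.

*Loading.* The program begins with a single path. For $i=0,\dots,|u|-1$, it executes $\mathrm{add}(0)$ if $u_i=1$, and then moves the pointer to $i+1\bmod N$ by changing the bits that differ. Finally it returns the pointer to $0$. Before this return, bit $j$ changes at most $|u|/2^{j-1}$ times. So the path has $O(n+|u|)$ edges. It ends at a node $H_0$.

*Sweeps.* There are two nodes $H_0,H_1$. We maintain the following invariant at $H_b$: the table $T_b$ holds a binary word, and all other storage is zero.

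A sweep from $H_b$ starts in the initial state of $\mathcal B$ and repeats these steps:

1. Choose a transition of $\mathcal B$ from its current state, with label $(g,g')$.
2. If $g=1$, execute $\mathrm{add}(b)$ twice, which subtracts 1. If $g'=1$, execute $\mathrm{add}(1-b)$.
3. Increment.

The repetition stops at overflow. If $\mathcal B$ is then in an accepting state, the program executes $\mathrm{test}(T_b)$ and enters $H_{1-b}$. Otherwise it has no continuation.

A sweep thus guesses words $v\to v'$ of length $N$, subtracts $v$ from $T_b$, and writes $v'$ into $T_{1-b}$. Two bits are congruent modulo 3 only if they are equal. Hence the final test succeeds iff $v$ was the old content of $T_b$, and the invariant is preserved. Since $\mathcal B$ is fixed, a sweep needs $O(n)$ edges and takes $O(nN)$ steps.

Finally, connect each $H_b$ to the end node by an edge without a command. A run taking this edge accepts iff the current word is $0^N$. □

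**Theorem 4.3** *For elementary problems, (a) Secure Planning is* NEXPTIME*-complete, and (b) Unbounded Secure Planning is* EXPSPACE*-complete.*

**Proof.** Membership in (a) holds for all propositional domains [8, Theorem 5.6]. For (b), guess the plan one action at a time while storing the set of possible states, and apply Savitch's theorem.

For hardness, let $M$ be a nondeterministic one-tape Turing machine for a language in the class concerned. Choose a polynomial $q(k)\ge k+1$ such that every accepted input $w$ has an accepting computation on at most $2^{q(|w|)}$ cells. In case (a), require the same bound on the number of steps.

The content of a cell is its symbol, together with the machine state if the head is there. Encode contents by blocks of $2^r$ bits, for a constant $r$, using the zero block for a blank without the head. Put $n=q(|w|)+r$ and $N=2^n$. Configurations become nonzero words of length $N$. The initial one is $u0^{N-|u|}$ with $|u|=O(|w|+1)$.

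A step of $M$ changes at most two adjacent cells. So there is an automaton $\mathcal B$, depending only on $M$, with the following property. If $v$ encodes a configuration, then $v\to v'$ iff either $v'$ encodes a successor of $v$, or $v$ is accepting and $v'=0^N$.

Thus $M$ accepts $w$ iff $u0^{N-|u|}\to^*0^N$. By Lemmas 4.2 and 4.1, this holds iff an elementary problem, computable in polynomial time, has a secure plan. This proves (b).

In case (a), an accepted input gives a chain with $t\le N+1$. It therefore gives a secure plan of length at most $\ell=2^{cn}$, where $c$ depends only on $M$. Padding with `wait` makes the length exactly $\ell$. A rejected input gives no secure plan of any length. □

**Corollary 4.4** *There are constants $\gamma,c>0$ such that the following hold for elementary problems.*

*(a) The worst-case length of a shortest secure plan is $2^{2^{\Theta(m)}}$.*

*(b) Unbounded Secure Planning is decidable in space $2^{O(m)}|\mathcal P|^{O(1)}$, but not in space $2^{\gamma m}|\mathcal P|^{O(1)}$.*

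*(c) Secure Planning with $\ell\le2^{cm}$ is decidable in nondeterministic time $2^{O(m)}|\mathcal P|^{O(1)}$, but not in nondeterministic time $2^{\gamma m}|\mathcal P|^{O(1)}$.*

**Proof.** At most $7m$ parameters influence `f`. It suffices to store the value of `f` for each of their assignments, and a shortest plan never repeats this vector. Together with Savitch's theorem, this gives the three upper bounds.

For the lower bound in (a), let $\mathcal B$ recognize addition of 1 modulo $2^N$, least significant bit first, and take $u=1$. Reaching zero takes $2^{2^n}-1$ steps, while $m=O(n)$. Copies of `wait` supply the intermediate values of $m$.

By the space hierarchy theorem, some language is decidable in space $O(2^k)$ but not $O(2^{k/2})$ on inputs of length $k$. The same holds for nondeterministic time [16]. For these two languages, $q$ in Theorem 4.3 can be taken linear. Then $m\le Dk$ for a constant $D$, $|\mathcal P|=k^{O(1)}$, and, for the time bound, $\ell=2^{cn}\le2^{cm}$. With $\gamma=1/(3D)$, the excluded algorithms would decide these languages within $2^{k/3}k^{O(1)}$ space or time, a contradiction. □

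### 4.2 Two Reachable States

With reach two there can still be exponentially many different scenarios. We show that their current states have a common description of polynomial size.

Let $\Sigma$ consist of the $m+1$ action sets of size at most one. Name the states of a scenario $0$ and $1$. If it has only one state, add an unreachable copy with the same successors and goal status. Let $\Delta(z,a)$ be the set of successors of $z$ under $a\in\Sigma$.

A word is *safe* in the scenario if none of its partial executions gets stuck. Its *belief* is the set of states in which it can end. Let $\pi(w)\in\mathbb Z_2^\Sigma$ count the letters of $w$ modulo 2.

**Lemma 4.5** *Each $w\in\Sigma^*$ has a record $\rho(w)$ of $O(m^4)$ bits, independent of the scenario, such that the following can be computed in polynomial time:*

*(a) $\rho(wa)$, from $\rho(w)$ and $a$;*

*(b) the belief of $w$, from $\rho(w)$ and any two-state scenario in which $w$ is safe.*

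**Proof.** For a word $u$ and a letter $a$, let $E_a(u)$ be the affine hull over $\mathbb Z_2$ of
$$\{\pi(u') : u'a\text{ is a prefix of }u\}.$$
It is empty iff $a$ does not occur in $u$. The *summary* of $u$ consists of $\pi(u)$ and all $E_a(u)$. Storing each hull by a point and a basis takes $O(m^3)$ bits in total. To append $a$, add the point $\pi(u)$ to the hull $E_a$ and then update $\pi$.

For each letter $a$ occurring in $w$, let $w_a$ be the suffix after its last occurrence. The record $\rho(w)$ consists of the summaries of $w$ and of all $w_a$. To append $a$, update every summary and then set the one for $w_a$ to that of the empty word. This proves (a).

For (b), fix a scenario. Each letter is of one of three kinds.

- A *reset*: $\Delta(0,a)$ and $\Delta(1,a)$ are equal, or one is empty. Any safe application gives the belief $\Delta(0,a)\cup\Delta(1,a)$.
- A *permutation*: $\Delta(z,a)=\{z+\varphi_a\}$ for both $z$, where $\varphi_a\in\mathbb Z_2$.
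- A *guard*: $\Delta(t_a,a)=\{t_a+\varphi_a\}$ and $\Delta(t_a+1,a)=\{0,1\}$, where $t_a,\varphi_a\in\mathbb Z_2$.

Put $\varphi_a=0$ for resets, and let $u$ contain no reset. Then $u$ takes the belief $\{0,1\}$ to itself. By induction on its length, $u$ takes $\{z\}$ to $\{z+\varphi\cdot\pi(u)\}$ provided that
$$z+\varphi\cdot\pi(u')=t_a\quad\text{for every prefix }u'a\text{ of }u\text{ with }a\text{ a guard}.$$
Otherwise it takes $\{z\}$ to $\{0,1\}$. An affine equation holds on a set iff it holds on its affine hull. So the summary of $u$ determines its effect on every belief.

If $w$ contains no reset, apply this to $u=w$. Otherwise its last reset is the unique reset $a$ occurring in $w$ for which $w_a$ contains no reset. The record identifies this letter. The belief just after it is known, and we apply the argument to $u=w_a$. □

**Theorem 4.6** *For domains of reach at most two, Secure Planning and Unbounded Secure Planning are* PSPACE*-complete. Hardness holds for plain domains. Every solvable problem has a secure plan of length $2^{O(m^4)}$.*

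**Proof.** For membership, first check that a legal initial state exists. Then guess the plan letter by letter, storing only its record and, if $\ell$ is given, a counter.

Before appending a letter, enumerate the legal initial states. For each, compute its scenario by enumerating successors, and recover the current belief by Lemma 4.5. Check that every state in this belief has a successor under the new letter. At the end, check the goal in the same way. This uses polynomial space, and NPSPACE $=$ PSPACE.

If two prefixes of a secure plan have the same record, they have the same belief in every scenario. The part between them can then be deleted. This gives the length bound.

For hardness we use propositional STRIPS plan existence, which is PSPACE-complete [6]. Let the variables be $v_1,\dots,v_k$. We may assume that the goal is to make all of them true. To arrange this, add an operator whose precondition is the old goal and whose effect is a fixed full assignment satisfying it, and rename literals. Add an idle operator as well.

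Use $O(\log k)$ static parameters to select an index $i$. In the scenario for $i$, let `f` be true when $v_i$ is true, and unknown otherwise. Initial rules give `f` the initial value of $v_i$. An operator is executable iff its precondition on $v_i$, if any, holds, and it updates `f` as it updates $v_i$. Listing the parameter assignments gives a plain domain of polynomial size and reach at most two.

The secure plans for the goal `f` are exactly the STRIPS plans. For Secure Planning, take $\ell=2^k$. □

**Theorem 4.7** *For non-blocking domains of reach at most two, (a) Secure Planning is $\Sigma_2^P$-complete, and (b) Unbounded Secure Planning is* co-NP*-complete. Every solvable problem has a secure plan of length at most $2m^2$.*

**Proof.** A scenario can be computed from its initial state in polynomial time. If one has no goal state, it certifies that there is no plan. Assume there is no such scenario. Disregard scenarios with two goal states, and in the others name the goal state $0$.

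In each scenario an action is either a constant map with value $c_a$ or a map $z\mapsto z+\varphi_a$. Introduce a symbol $\#$ that acts as the constant map to the initial state. Then $w$ is secure iff $\#w$ has value $0$ in every scenario.

Say that a set $U$ of actions *admits* a symbol $a\notin U$ if some $\lambda\in\mathbb Z_2^U$ satisfies
$$c_a+\sum_{b\in U}\lambda_b\varphi_b=0\tag{2}$$
in every scenario where $a$ is constant and no member of $U$ is. Any larger set not containing $a$ then also admits $a$: extend $\lambda$ by zeros.

Call a sequence of distinct symbols $a_1,\dots,a_k,a_{k+1}=\#$ *admissible* if each $a_i$ is admitted by $\{a_1,\dots,a_{i-1}\}$, say with solution $\lambda^i$.

A secure plan $w$ gives an admissible sequence. Order the symbols of $\#w$ by last occurrence, from right to left. Let $\lambda^i$ be the parity vector of the suffix after the last $a_i$.

Conversely, take an admissible sequence. Let $v_1$ be empty and put $v_{i+1}=u_ia_iv_i$. Here $u_i$ uses each of $a_1,\dots,a_i$ at most once and is chosen so that $\pi(v_{i+1})=\lambda^{i+1}$. In a given scenario, let $i$ be least such that $a_i$ is constant. The word $\#v_{k+1}$ ends with $a_iv_i$, so its value is $0$ by (2). Thus $v_{k+1}$ is secure, and its length is at most $k(k+3)/2\le2m^2$.

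*Membership in (a).* Applied to a nonempty plan $w$, this construction gives a nonempty plan with the same parity vector, and hence the same length parity. Moreover, $aaa$ acts as $a$ on two states. So for $\ell>2m^2$, a plan of length $\ell$ exists iff there is a nonempty plan of length at most $2m^2$ and congruent to $\ell$ modulo 2. For every $\ell$ it therefore suffices to guess a word of length at most $2m^2$. Checking its security is in co-NP.

*Membership in (b).* There is no admissible sequence iff some set $U$ of actions admits no symbol outside $U$, including $\#$. Indeed, if there is no admissible sequence, adding admitted actions one by one ends at such a set. Conversely, any set $U$ admits the first symbol outside $U$ in an admissible sequence.

An inconsistent linear system in at most $m$ unknowns has an inconsistent subsystem of at most $m+1$ equations. So $U$, together with at most $m+1$ scenarios for each symbol outside it, is a polynomial certificate that no plan exists.

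*Hardness.* Use static, unconstrained parameters and a goal fluent `f` that is initially unknown and stays true once caused. All actions are always executable.

For (b), let a single action cause `f` whenever a term of a given DNF holds. A plan exists iff the DNF is valid.

For (a), take a formula $\exists z_1\dots z_k\,\forall x\,\psi(z,x)$ with $\psi$ in DNF. The parameters select either an index $i\le k$ or an assignment $(z,x)$. For $v\in\{0,1\}$, the action $a_{i,v}$ causes `f` in the scenarios for index $i$. It also causes `f` in the scenarios $(z,x)$ where $z_i\ne v$ or $\psi(z,x)$ holds.

A secure plan of length $k$ must contain exactly one action for each index, so it names an assignment $z^*$. Such a word is secure iff $\psi(z^*,x)$ holds for all $x$. □

### 4.3 Restricted Effects on Three States

Lemma 4.1 uses a transposition, a 3-cycle and a map of rank two, where rank means image size. These generate all 27 maps on three states. Very long shortest plans cannot be obtained with less.

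**Theorem 4.8** *Consider non-blocking domains of reach at most three in which no scenario has actions generating all 27 maps on three states. Every solvable problem has a secure plan of length $2^{O(m^2)}$. Hence Unbounded Secure Planning for these domains is in* NEXPTIME*.*

**Proof.** Pad each scenario to a three-element set $Q$ by adding states fixed by all actions. Keep one scenario of each isomorphism type. This leaves $J=2^{O(m)}$ scenarios.

Two noncommuting permutations generate $S_3$, and $S_3$ with any map of rank two generates all 27 maps. So in each scenario either the permutation actions commute, or no action has rank two.

*Claim.* For every word $v$ there is a word of length $2^{O(m^2)}$ that induces the same map as $v$ in every scenario where $v$ is not constant.

Consider only those scenarios. The *trace* of a word lists its letters in order of last occurrence. For each letter, it also gives the letter counts modulo 6 of the suffix after that occurrence. There are $R=2^{O(m^2)}$ traces. Form a graph whose vertices are the traces of prefixes of $v$. For each prefix $ua$, draw an edge labelled $a$ from the trace of $u$ to that of $ua$.

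In each scenario, the image of $Q$ under a prefix $u$ depends only on its trace $\theta$. If $u$ contains only permutations, the image is $Q$. Otherwise write $u=u'au''$, where $a$ is the last non-permutation. Since $v$ is not constant, both $a$ and $u'a$ have rank two, so they have the same image. The permutation actions of this scenario must then commute, and the effect of $u''$ is determined by its counts modulo 6.

Call this image $I_\theta$. Every edge maps the image at its source onto the image at its target. Therefore the closed walks at $\theta$, acting on $I_\theta$ in all scenarios at once, induce a group $G$ that embeds in $S_3^J$.

This group is generated by closed walks of length less than $2R$. To see this, choose for each vertex $\eta$ in the strong component of $\theta$ walks $\alpha_\eta$ from $\theta$ to $\eta$ and $\beta_\eta$ back. Take them of length less than $R$, and empty for $\eta=\theta$. Walks within the component induce bijections between the images. Composing from left to right, a closed walk at $\theta$ with edges $a_i:\eta_{i-1}\to\eta_i$ induces
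$$\prod_i(\alpha_{\eta_{i-1}}a_i\beta_{\eta_i})(\alpha_{\eta_i}\beta_{\eta_i})^{-1}.$$

Each element of $G$ is a product of $O(J^2)$ such generators. Indeed, let $G_0=G\cap A_3^J$. The groups $G/G_0$ and $G_0$ are vector spaces of dimension at most $J$ over $\mathbb Z_2$ and $\mathbb Z_3$. Every coset therefore has a representative that is a product of at most $J$ generators. By Schreier's lemma, $G_0$ is generated by elements $rg(r')^{-1}$, with $r,r'$ representatives and $g$ a generator. These have length at most $6J+1$, since $(r')^{-1}=(r')^5$. Every element of $G_0$ is a product of at most $2J$ of them.

Now decompose the walk of $v$ into a simple path with one closed walk inserted at each vertex. Replace each closed walk by one of length $O(RJ^2)$ inducing the same group element. The resulting word has length $O(R^2J^2)$, which proves the claim.

Let $w$ be a secure plan. For each scenario in which some suffix of $w$ is constant, mark the first position of the shortest such suffix. The marked positions separate at most $J+1$ unmarked factors. Shorten each factor by the claim.

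In a scenario with a mark, every factor after that mark is nonconstant, since otherwise a shorter suffix would be constant. The suffix starting at the mark thus keeps its constant value. In a scenario without a mark, all factors are nonconstant, and the whole map is preserved. The new word is therefore secure and has length $2^{O(m^2)}$. Such a word can be guessed and checked from all initial states in exponential time. □

## 5 Related Work

### 5.1 Planning Complexity

Theorem 4.3(a) strengthens Theorem 5.6 of Eiter et al. [8]. Their reduction already uses static fluents to distribute a tape over the initial states. However, every state also holds a changing binary head position, and executability conditions reject wrong moves. Our reduction needs neither.

Theorem 4.3(b) similarly strengthens the EXPSPACE-hardness results of Haslum and Jonsson [10] and Rintanen [14], in which the number of changing variables grows with the input.

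Baral et al. [1] and Turner [18] lower the complexity by assuming polynomial plan length. In Theorem 4.7 short plans follow from the structure of the domain. Palacios and Geffner [12] bound the amount of relevant uncertainty through conformant width. Bounded reach is a different restriction, since arbitrarily many parameters may be relevant to `f`.

### 5.2 Automata and Semigroups

Kozen [11] proved that intersection nonemptiness for explicitly listed automata is PSPACE-complete. Bulatov, Kozik, Mayr and Steindl [5, Corollary 2.4] showed that three states suffice; see also [17]. The hardness part of Theorem 4.6 follows this pattern, with blocking in place of a rejecting state. The alphabet in [5] grows with the number of automata, so scaling that reduction up would require exponentially many actions. Our admissible sequences adapt their algorithm for maps on two points [5, Theorem 2.3].

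EXPSPACE-hardness for succinct intersections is known for parameterized regular expressions [2] and for automata with parametric alphabet symbols [7, Theorem 3.1]. In those problems the size of the individual expressions or automata is part of the input. Here each automaton has three states.

Several tools have earlier sources. Character sums were used to analyse programs over groups such as $S_3$ by Barrington, Straubing and Thérien [3]. Guessing stored values and checking them afterwards resembles offline memory checking [4]. Our records and traces extend latest appearance records [9]. The contrast between singly and doubly exponential numbers of word behaviours is studied for finite monoids under the name of free spectra [15].

## 6 Conclusion

One changing three-valued fluent suffices for the full complexity of propositional secure planning, both at binary and at unbounded plan length. This holds with deterministic, always executable actions that each read a bounded number of static fluents. For sequential plans, reach two brings both problems into PSPACE.

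We have not classified reach two under concurrent actions, where the alphabet is exponential and the records of Lemma 4.5 are no longer small. We have also not determined the least number of parameters per action for which Theorem 4.3 holds.
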